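# The Limits of a Mixture Estimator with Too Few Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-likelihood estimation with $m$ components is studied for Poisson, exponential and normal-mean mixtures whose true mixing distribution has more than $m$ support points. Leroux (1992) proved that the estimator converges if the closest $m$-component mixture, in Kullback–Leibler divergence, is unique. Under his integrability conditions, we show that there are always finitely many closest mixtures. If the observations have finite variance, each of them is almost surely a limit point of the estimator, and the error near it has exact order $n^{-1/(4k-2)}$ in probability, for some integer $k\ge1$. In the normal family, for each $m\ge2$, every nonempty finite list of values of $k$ is produced by some finite mixture. For conjugate mixing distributions, uniqueness holds for every $m$ in the normal family, and in the exponential family when the observations have finite mean. It fails in the Poisson family. For each $m\ge 2$ and each sufficiently small shape parameter, there are negative binomial distributions under which the estimator almost surely does not converge.

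*Key words and phrases.* Mixture distribution, Kullback–Leibler projection, Chebyshev system, quantization, rate of convergence.

## 1. Introduction

Let $Y,Y_1,Y_2,\dots$ be independent observations with density $p^*=p_{F^*}$ relative to a measure $\mu$, where

$$p_F(y)=\int p(y,\theta)\,dF(\theta).$$

The *constrained maximum-likelihood estimator* $\hat F_m$ maximizes $\sum_{i\le n}\log p_F(Y_i)$ among distributions with at most $m$ support points. When $F^*$ has more support points than this, the natural targets are the *best approximations* of $F^*$. These are the distributions with at most $m$ support points that minimize

$$K(F^*,F)=\int p^*\log (p^*/p_F)\,d\mu .$$

Leroux (1992, Theorem 2) showed that every limit point of $\hat F_m$ is a best approximation, so that $\hat F_m$ converges when there is only one. He remarked that the uniqueness question appeared very hard. We determine how far his theorem can be strengthened in the three families that he used as examples.

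Later work has concentrated on models with enough components. Chen (2017) reviews consistency, Keribin (2000) and Gassiat and van Handel (2013) treat the choice of $m$, and Chen (1995) and Heinrich and Kahn (2018) obtain rates. Lindsay and Roeder (1993) prove uniqueness results for the unconstrained estimator, which solves a convex problem. For models with too few components, Shaked (1980) and Lindsay and Roeder (1992) describe how the true and fitted densities cross, Dwivedi et al. (2018) analyze the EM algorithm in special normal models, and Ma, Wu and Yang (2024) bound the approximation error. The general theory of misspecified likelihoods [White (1982)] assumes a unique target and a nonsingular Hessian. We know of no published result that verifies these assumptions for all $m$ for a continuous mixing distribution, or that limits the ways in which they can fail.

More is known about the related problem of scalar quantization. A log-concave density has a unique optimal quantizer [Fleischer (1964), Trushkin (1982), Kieffer (1983)]. Slow rates caused by a singular Hessian appear in Serinko and Babu (1992) for $k$-means, and in Eltzner and Huckemann (2019) for means on spheres. The uniqueness proofs for quantizers use the fact that only neighboring cells interact, whereas all components of a mixture interact.

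Section 2 introduces the index of a best approximation and describes an example. Section 3 proves that the set of best approximations is finite, derives the behavior of $\hat F_m$, treats conjugate mixing distributions, and constructs normal mixtures with any prescribed number of best approximations and any prescribed indices.

## 2. Fitting too few components

Write $\mathcal M_m$ for the set of best approximations, that is, the maximizers of $L(F)=E\log p_F(Y)$. We use two results of Leroux (1992), both valid under the conditions listed in Section 3.

- By his Lemma 3 and its proof, $\mathcal M_m$ is a nonempty compact set of probability distributions, each having exactly $m$ support points.
- By his Theorem 2, with probability 1 all vague limit points of $\hat F_m$ belong to $\mathcal M_m$.

Near a member of $\mathcal M_m$, convergence of distributions with at most $m$ support points means convergence of the weights $w_j$ and the ordered support points $\theta_j$. Let $\|G-F\|$ be the Euclidean distance between these parameters. The *index* of $F\in\mathcal M_m$ is the least integer $k\ge 1$ such that, for some $C>0$,

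$$K(F^*,G)-K(F^*,F)\ge C\|G-F\|^{2k}$$

for all $m$-component $G$ near $F$. Index 1 is the regular case of a nonsingular Hessian.

**Example.** The most familiar continuous mixing distributions are the conjugate ones. Theorems 3 and 4 give the following answers for them.

| Components | Mixing distribution | Law of $Y$ | Best approximation |
|---|---|---|---|
| Normal | Normal | Normal | Unique for every $m$ |
| Exponential | Gamma rate, shape $>1$ | Pareto | Unique for every $m$ |
| Poisson | Gamma mean | Negative binomial | Can be nonunique, for every $m\ge2$ |

The last case is the classical model for accident counts. Its failure comes from the discreteness of the data. As the scale of the gamma distribution grows, the boundary between the two lowest fitted components moves to infinity. When the shape is small and the scale is large, a best approximation cannot place this boundary at an integer. The boundary must therefore jump, and a jump requires a tie.

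## 3. Uniqueness and nonuniqueness results

The case $m=1$ is settled by strict concavity, so let $m\ge2$. The following conditions are assumed throughout.

1. $p(y,\theta)=\exp\{\theta y-\kappa(\theta)\}$, $\theta\in\Theta$, is one of the three families below.
2. $Y$ satisfies the integrability requirement stated for that family.
3. $F^*$ has more than $m$ support points.

**Example 1 (Poisson).** Here $\mu(\{y\})=1/y!$, $\Theta=\mathbb R$, and the mean is $e^\theta$. Mixing distributions may also charge $\theta=-\infty$, which represents mean zero. We require $E\,Y\log^+Y<\infty$.

**Example 2 (Exponential).** Here $\mu$ is Lebesgue measure on $(0,\infty)$, $\Theta=(-\infty,0)$, and the rate is $-\theta$. We require $EY+E|\log Y|<\infty$.

**Example 3 (Normal mean).** Here $\mu$ is the standard normal distribution, $\Theta=\mathbb R$, and the mean is $\theta$. We require $EY^2<\infty$.

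These requirements give Leroux's conditions 1–5 for the three families.

We begin with some counting of zeros. Write $\partial=d/dy$. The first lemma is classical; see Karlin and Studden (1966).

**Lemma 1.** *Let $P$ be a monic polynomial of degree $d$ with real roots, and let $g$ be smooth with $P(\partial)g>0$ on an open interval. Then $g$ has at most $d$ zeros there, counting multiplicity. If it has $d$ distinct zeros $z_i$, it has the sign of $\prod_i(y-z_i)$.*

**Proof.** Use induction on $d$. For a root $a$ of $P$, put $g_1=(\partial-a)g=e^{ay}(e^{-ay}g)'$. Rolle's theorem gives the bound. If $g$ has $d$ distinct zeros, then $g_1$ has $d-1$ zeros between them, so $g_1>0$ from the last zero of $g$ onward. Thus $g$ is positive beyond its last zero, and all its zeros are simple. □

For $\theta_1<\dots<\theta_m$, let $\mathcal U_{2m}(\theta)$ be the space of functions

$$q(y)=\sum_{j=1}^m(u_j+v_jy)e^{\theta_jy},$$

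and let $\mathcal U_{2m-1}(\theta)$ be the subspace on which $v_m=0$. The *slopes* of $q\in\mathcal U_d(\theta)$ are the coefficients $v_j=v_j(q)$ with $j\le d/2$.

An exponential polynomial with $d$ coefficients, not all zero, has at most $d-1$ real zeros counting multiplicity, and any $d-1$ zeros can be prescribed. Two consequences will be used repeatedly.

(A) A function that is not zero almost everywhere, and is orthogonal to $\mathcal U_d(\theta)$ under a measure, changes sign at least $d$ times on the support of that measure. This is the usual property of a Chebyshev system.

(B) If a nonzero $q\in\mathcal U_d(\theta)$ has $d-1$ distinct zeros and is negative to the left of them, then all its slopes are positive.

To check (B), note that no slope vanishes, by the bound on the number of zeros. Let $P$ be the monic polynomial of degree $d$ that annihilates $\mathcal U_d(\theta)$, with one factor having root $\theta_j$ removed. Then $P(\partial)q=v_jP'(\theta_j)e^{\theta_jy}$, and $P'(\theta_j)$ has sign $(-1)^d$. This is also the sign of $q$ near $+\infty$, so Lemma 1 gives $v_j>0$.

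**Lemma 2.** *Let $d\in\{2m-1,2m\}$, let $x_1<\dots<x_m$, and let $\nu$ be a measure with infinite support $S$. Suppose that $q\in\mathcal U_d(\theta)$ is nonzero and that, for some $t_j\ge0$,*

$$\int q\tilde q\,d\nu=\sum_{j\le d/2}t_jv_j(\tilde q)\qquad\text{for all }\tilde q\in\mathcal U_d(x),\tag{1}$$

*the integrals converging absolutely. Then $q$ changes sign $d-1$ times on $S$, its first sign is negative, and its slopes are positive.*

**Proof.** By (1), no nonzero $\tilde q$ with nonnegative slopes can satisfy $q\tilde q\le0$ on $S$.

Let $q$ change sign $k$ times on $S$, and choose points $z_1<\dots<z_k$ separating its signs. Suppose $k<d-1$. For large $T$, take $\tilde q_T\in\mathcal U_d(x)$ with zeros at the $z_i$ and at $d-1-k$ points outside $[-T,T]$. Normalize it to have a coefficient vector of length 1 and to be negative near $-\infty$. Its slopes are positive by (B). Transferring one of the extra zeros to the other side of $[-T,T]$ reverses its sign on that interval. We may therefore arrange that $q\tilde q_T\le0$ on $S\cap[-T,T]$. A limit point of $\tilde q_T$ as $T\to\infty$ contradicts the first paragraph.

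Hence $k=d-1$. If the first sign of $q$ were positive, the function $\tilde q$ with zeros $z_i$ and first sign negative would give the same contradiction. Now apply (B) to $q$. □

The next lemma extends the crossing properties studied by Shaked (1980) and Lindsay and Roeder (1992). We need a version in which the test functions have their own exponents.

**Lemma 3.** *Let $\mu_0$ be $\mu$ or, in Examples 2 and 3, its restriction to a nondegenerate compact interval in the sample space. Let $p$ be a positive combination of $m'\le m$ distinct exponentials $e^{\theta_jy}$, and put $\rho=p^*/p$. Suppose that*

$$\int(\rho-1)q\,d\mu_0=0\qquad\text{for all }q\in\mathcal U_{2m}(x).\tag{2}$$

*Then $m'=m$ and*

$$\beta_j:=\int(\rho-1)y^2e^{x_jy}\,d\mu_0\in(0,\infty],\qquad j=1,\dots,m.$$

*In the restricted case, $\rho>1$ at both endpoints of the interval.*

**Proof.** Regard $p^*$ as a function of real $y$, with $y>0$ in Examples 1 and 2. Assume first that $F^*$ does not charge $-\infty$. With $P(\theta)=\prod_{j\le m'}(\theta-\theta_j)^2$, condition 3 gives

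$$P(\partial)(p^*-p)=\int P(\theta)p(y,\theta)\,dF^*(\theta)>0.\tag{3}$$

By Lemma 1, $p^*-p$ changes sign at most $2m'$ times, and in case of equality its first and last signs are positive. This conclusion persists when $F^*$ charges $-\infty$, because moving that mass to a large negative value preserves any finite pattern of strict signs. Also $p^*\ne p$, by identifiability.

By (A) there are at least $2m$ sign changes. Thus $m'=m$, and there are $z_1<\dots<z_{2m}$ such that $(\rho-1)\prod_i(y-z_i)$ is nonnegative $\mu_0$-almost everywhere and positive on a set of positive measure. The statement about endpoints follows from Lemma 1.

Subtract from $y^2e^{x_jy}$ its interpolant in $\mathcal U_{2m}(x)$ at the $z_i$, and call the difference $g$. Since $\prod_i(\partial-x_i)^2g>0$, the function $g$ has the sign of $\prod_i(y-z_i)$. Therefore $\beta_j=\int(\rho-1)g\,d\mu_0>0$. □

### 3.1. Finiteness of the set of best approximations

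It is convenient to drop the constraint on the total weight. Let $\Xi$ be the open set of $\xi=(c,\theta)\in\mathbb R^m\times\Theta^m$ with $\theta_1<\dots<\theta_m$, and put

$$p_\xi(y)=\sum_je^{c_j+\theta_jy},\qquad r_j(y)=\frac{e^{c_j+\theta_jy}}{p_\xi(y)},\qquad \Lambda(\xi)=E\log p_\xi(Y)-\int p_\xi\,d\mu .$$

If $p_\xi=Wp_F$, then $\Lambda(\xi)=L(F)+\log W-W$, which is largest at $W=1$. The following lemma allows us to identify $\mathcal M_m$ with the set of maximizers of $\Lambda$ in all three families.

**Lemma 4.** *In Example 1, no member of $\mathcal M_m$ has a component with mean zero.*

**Proof.** Suppose $F\in\mathcal M_m$ gives weight $w>0$ to mean zero, and let $p$ be the sum of the other $m-1$ terms of $p_F$. Varying $w$ in the unnormalized criterion gives $p^*(0)=p_F(0)$. Varying the other components then shows that $p^*/p-1$ is orthogonal, on $\{1,2,\dots\}$, to the space $\mathcal U_{2m-2}$ formed from their exponents. So $p^*-p$ has $2m-2$ zeros in $(1,\infty)$.

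Since $F^*$ has at least $m$ finite support points, (3) holds with $m'=m-1$, and Lemma 1 gives $p^*(1)>p(1)$. Now change the zero mean to $\varepsilon>0$. The terms of $L$ with $y\ge2$ increase, so $L$ increases by at least $\varepsilon w\{p^*(1)/p(1)-1\}+o(\varepsilon)$. This contradicts maximality. □

Each point of $\Xi$ has a complex neighborhood on which $\xi\mapsto\log p_\xi(y)$ is holomorphic for every $y$, with

$$|\log p_\xi(y)|\le C(1+|y|).\tag{4}$$

Indeed, for bounded $y$ the value $p_\xi(y)$ stays near the positive axis, and for large $|y|$ the first or last term dominates the sum. Hence $\Lambda$ is real analytic and may be differentiated under the integral.

Identify a direction $(\dot c,\dot\theta)$ with the corresponding derivative of $p_\xi$, namely

$$q=\sum_j\ell_j(y)e^{c_j+\theta_jy}\in\mathcal U_{2m}(\theta),\qquad \ell_j(y)=\dot c_j+\dot\theta_jy .$$

Thus $\dot\theta_j=e^{-c_j}v_j(q)$. A point $\xi$ is stationary exactly when (2) holds with $\mu_0=\mu$, $p=p_\xi$ and $x=\theta$. The negative Hessian of $\Lambda$ is the form

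$$Q(q,q)=\sum_j\int\ell_j^2e^{c_j+\theta_jy}\,d\mu-E\Big[\sum_jr_j\ell_j^2-\Big(\sum_jr_j\ell_j\Big)^2\Big].\tag{5}$$

At a stationary point, (2) reduces this to

$$Q(q,\tilde q)=[q,\tilde q]-\sum_je^{-c_j}\beta_jv_j(q)v_j(\tilde q),\qquad [q,\tilde q]=\int q\tilde q\,\frac{p^*}{p_\xi^2}\,d\mu.\tag{6}$$

Formula (6) holds for all $q,\tilde q$ if $EY^2<\infty$. Otherwise we are in Example 1 or 2, where $y^2r_j(y)$ is bounded for $j<m$. In that case (6) holds whenever $v_m(q)=0$, with the term $j=m$ omitted.

**Theorem 1.** *Under conditions 1–3, the set $\mathcal M_m$ is finite. Each of its members has a finite index, and the Hessian of $\Lambda$ there has at most one zero eigenvalue.*

**Proof.** Fix $F\in\mathcal M_m$, with parameter $\xi_F$, so that $Q$ is positive semidefinite. We first show that

$$Q\text{ is positive definite on }\mathcal U_{2m-1}(\theta).\tag{7}$$

For $j<m$, define $\chi_j\in\mathcal U_{2m-1}(\theta)$ by requiring $[\chi_j,\tilde q]=v_j(\tilde q)$ on that space. The Gram matrix $A_{jk}=[\chi_j,\chi_k]=v_k(\chi_j)$ is positive definite, and all its entries are positive by Lemma 2. Let $B$ be the diagonal matrix with entries $e^{-c_j}\beta_j$, $j<m$. These are positive by Lemma 3. Semidefiniteness of $Q$ on the span of the $\chi_j$ says that $A-ABA\succeq0$, or equivalently $A\preceq B^{-1}$.

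Suppose $Q(q,q)=0$ for a nonzero $q\in\mathcal U_{2m-1}(\theta)$. Then $Q(q,\cdot)$ vanishes on all of $\mathcal U_{2m}(\theta)$. With $t=Bv(q)$, this means

$$[q,\tilde q]=\sum_{j<m}t_jv_j(\tilde q)\qquad\text{for all }\tilde q\in\mathcal U_{2m}(\theta).\tag{8}$$

In particular $q=\sum_jt_j\chi_j$, so $At=B^{-1}t$. Taking absolute values coordinatewise,

$$|t|^{\mathsf T}A|t|\le t^{\mathsf T}B^{-1}t=t^{\mathsf T}At .$$

Because $A$ has positive entries, no two $t_j$ have opposite signs. After changing the sign of $q$ if necessary, Lemma 2 applies to (8) with $d=2m$. It gives $v_m(q)>0$, a contradiction. This proves (7) and the assertion about the Hessian.

By (7) and the analytic implicit function theorem, we can maximize $\Lambda$ near $\xi_F$ with the largest support point held at $\theta_m+t$. The maximizers form an analytic curve $\xi(t)$, which contains every stationary point near $\xi_F$. If $F$ is not isolated in $\mathcal M_m$, the analytic function $\Lambda(\xi(t))$ is constant. The curve then consists of nonisolated points of $\mathcal M_m$, some of which have a larger value of $\theta_m$. But the nonisolated points form a compact set, on which $\theta_m$ would attain a maximum. Hence there are none, and $\mathcal M_m$ is finite.

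It follows that

$$\Lambda(\xi(t))=\Lambda(\xi_F)-\gamma t^{2k}+O(|t|^{2k+1})\tag{9}$$

for some $\gamma>0$ and $k\ge1$. Write a nearby point as $\xi(t)+\zeta$, where the $\theta_m$ coordinate of $\zeta$ is zero. By (7) and (9), $\Lambda(\xi_F)-\Lambda(\xi(t)+\zeta)$ lies between positive multiples of $t^{2k}+|\zeta|^2$. Thus the index of $F$ is $k$. □

Analyticity alone would not give this result. For bivariate normal means and a rotation-invariant $F^*$, every rotation of a best approximation is another one. Finiteness also fails for scalar quantizers, as the case $\psi=0$ in Section 3.4 shows.

### 3.2. Limits of constrained maximum-likelihood estimators

Theorem 1 leads to a description of $\hat F_m$ with no hypothesis of uniqueness. Tied fits are compared by the central limit theorem, as in Vuong (1989). Let $J_n$ be a member of $\mathcal M_m$ nearest to $\hat F_m$, and let $\hat\theta_m$ be the largest support point of $\hat F_m$.

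**Theorem 2.** *Assume conditions 1–3 and $EY^2<\infty$.*

(i) *With probability 1, the set of limit points of $\hat F_m$ is exactly $\mathcal M_m$. Moreover, $P(J_n=F)$ has a positive limit for every $F\in\mathcal M_m$.*

(ii) *Let $F\in\mathcal M_m$ have index $k$ and largest support point $\theta_m$. Conditionally on $J_n=F$, we have $\|\hat F_m-F\|=O_P(n^{-1/(4k-2)})$, and $n^{1/(4k-2)}(\hat\theta_m-\theta_m)$ converges in law to a continuous distribution.*

**Proof.** Put

$$Z_n(\xi)=n^{-1/2}\sum_{i\le n}\{\log p_\xi(Y_i)-E\log p_\xi(Y)\}.$$

The sample version of $\Lambda$ is $\Lambda_n=\Lambda+n^{-1/2}Z_n$. By (4), $E|Z_n|^2$ is bounded on a complex neighborhood of each $\xi_F$. Cauchy's formula then shows that $Z_n$ and its first two derivatives are $O_P(1)$, uniformly on a smaller neighborhood.

Let $\hat\xi_F$ maximize $\Lambda_n$ on a small closed ball about $\xi_F$. Then $\hat\xi_F\to\xi_F$ in probability. The quantity $\sqrt n\{\Lambda_n(\hat\xi_F)-\max\Lambda\}$ lies between $Z_n(\xi_F)$ and $Z_n(\hat\xi_F)$, so it equals $Z_n(\xi_F)+o_P(1)$. By Leroux's theorem, the global maximizers eventually lie in the union of these balls.

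The vector $(Z_n(\xi_F))_{F\in\mathcal M_m}$ converges to a centered normal vector $(Z_F)$. Differences of distinct coordinates have positive variance, by identifiability. Therefore

$$P(J_n=F)\to\pi_F:=P(Z_F>Z_G\text{ for all }G\ne F).$$

Suppose $\pi_F=0$. The support of $(Z_F-Z_G)_{G\ne F}$ is then a linear space that misses the open positive orthant. By separation, there are $a_G\ge0$ with sum 1 such that $\log p_F(Y)-\sum_Ga_G\log p_G(Y)$ is constant. Its mean is zero, so

$$p_F=\prod_Gp_G^{a_G}\le\sum_Ga_Gp_G .$$

Both sides integrate to 1. Equality in the arithmetic–geometric mean inequality now forces $p_G=p_F$ whenever $a_G>0$, which is impossible. Hence $\pi_F>0$.

For any neighborhood of $F$, the event that all constrained maximizers lie in it for infinitely many $n$ has probability at least $\pi_F$. By the Hewitt–Savage law it has probability 1. This proves (i).

For (ii), write $\hat\xi_F=\xi(t)+\zeta$ as above. The likelihood equations in $\zeta$, together with (7), give $\zeta=O_P(n^{-1/2})$. The $\zeta$-gradient of $\Lambda$ vanishes along the curve, so the equation in $t$ is

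$$-2k\gamma t^{2k-1}\{1+o_P(1)\}+O(|\zeta|^2)+n^{-1/2}\{W_n+o_P(1)\}=0,$$

where $W_n$ is the derivative of $Z_n(\xi(t))$ at $0$. Thus

$$2k\gamma\sqrt n\,t^{2k-1}=W_n+o_P(1).$$

The variable $W_n$ is a normalized centered sum of values of $q/p_F$, where $v_m(q)\ne0$. This function is not constant, so $W_n$ has a nondegenerate normal limit, jointly with the $Z_n(\xi_G)$. Conditioning on the limiting event, which has probability $\pi_F>0$ and a null boundary, proves (ii). □

### 3.3. Conjugate mixing distributions

The proof of the next theorem separates the exponents of the fitted density from those of the test functions in (2). The resulting map between exponents is order preserving and contracts a maximum norm. The use of such a contraction is suggested by the analysis of Lloyd's algorithm for log-concave densities [see Kieffer (1983)], although the map here is a different one.

**Theorem 3.** *Suppose that $F^*$ is a nondegenerate normal distribution in Example 3, or that the rate has a gamma distribution with shape $\alpha>1$ in Example 2. Then $\mathcal M_m$ has exactly one member for every $m$. Its index is 1 in the normal case, and in the exponential case if $\alpha>2$.*

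**Proof.** After a translation or a change of scale, $p^*(y)$ is proportional to $e^{\lambda y^2/2}$ with $0<\lambda<1$ in the normal case, and to $(1+y)^{-\alpha-1}$ in the exponential case.

Suppose $\mathcal M_m$ has two members. They are strict local maxima by Theorem 1. As a compact interval $I=[a,b]$ increases to the sample space, $\int_I(p^*\log p_\xi-p_\xi)\,d\mu$ converges to $\Lambda(\xi)$ locally uniformly. For a large fixed $I$, this truncated criterion therefore has two distinct stationary points $\xi^0$ and $\xi^1$, with exponents $\theta^0$ and $\theta^1$. In Steps 1–4, all integrals are over $I$.

Say that $\xi\in\Xi$ *matches* an ordered vector $x\in\Theta^m$ if (2) holds with $p=p_\xi$. Thus $\xi^i$ matches $\theta^i$.

*Step 1: at most one $\xi$ matches $x$.* If $\xi$ and $\xi'$ both match $x$, then $p^*/p_\xi-p^*/p_{\xi'}$ is orthogonal to $\mathcal U_{2m}(x)$. It has the sign of $p_{\xi'}-p_\xi$, a combination of at most $2m$ exponentials. By (A) it vanishes. In particular $\theta^0\ne\theta^1$.

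*Step 2: the exponents increase with $x$.* By (A), the pairing $[\cdot,\cdot]$ between $\mathcal U_{2m}(\theta)$ and $\mathcal U_{2m}(x)$ is nondegenerate. Up to sign, it is the Jacobian of (2) with respect to $\xi$. Hence a matching $\xi$ extends locally as a smooth function of $x$.

Define $\chi_j\in\mathcal U_{2m}(x)$ by

$$[q,\chi_j]=e^{-c_j}v_j(q)\qquad\text{for all }q\in\mathcal U_{2m}(\theta).$$

By Lemma 2, $\chi_j$ has positive slopes and $\chi_j(a)<0<\chi_j(b)$. If $x$ moves with velocity $\dot x$ and $q$ is the resulting derivative of $p_\xi$, differentiating (2) gives

$$[q,\tilde q]=\sum_k\beta_k\dot x_kv_k(\tilde q)\qquad\text{for all }\tilde q\in\mathcal U_{2m}(x).$$

Taking $\tilde q=\chi_j$ yields

$$\dot\theta_j=\sum_kT_{jk}\dot x_k,\qquad T_{jk}=\beta_kv_k(\chi_j)>0.\tag{10}$$

*Step 3: contraction.* Put $\omega(y)=1$ and $\sigma(\theta)=1$ in the normal case. Put $\omega(y)=1+y$ and $\sigma(\theta)=-\theta$ in the exponential case. The function $q_0=\omega p_\xi(\log\rho)'$ equals

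$$\lambda yp_\xi-p_\xi'\qquad\text{or}\qquad-(\alpha+1)p_\xi-(1+y)p_\xi',$$

respectively. This is where conjugacy is used: $q_0$ belongs to $\mathcal U_{2m}(\theta)$, and $e^{-c_j}v_j(q_0)\le\sigma(\theta_j)$.

Let $\varphi$ be the Lebesgue density of $\mu$. In both cases,

$$-\frac{(\omega\chi_j\varphi)'}{\varphi}-\sum_k\sigma(x_k)v_k(\chi_j)y^2e^{x_ky}\in\mathcal U_{2m}(x).$$

Integration by parts and (2) therefore give

$$\sigma(\theta_j)\ge[q_0,\chi_j]=\int_a^b\rho'\omega\chi_j\varphi\,dy=\Big[(\rho-1)\omega\chi_j\varphi\Big]_a^b+\sum_kT_{jk}\sigma(x_k).$$

The boundary term is positive, by Lemma 3 and the signs of $\chi_j(a)$ and $\chi_j(b)$. Hence

$$\sum_kT_{jk}\sigma(x_k)<\sigma(\theta_j).\tag{11}$$

Measure exponents in the coordinate $\theta$ in the normal case, and $-\log(-\theta)$ in the exponential case. In these coordinates, (10) and (11) say that the Jacobian of $x\mapsto\theta$ has positive entries and row sums less than 1.

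*Step 4: continuation.* Move $x$ from $\theta^0$ to $\theta^1$ along a straight segment in the new coordinates, and continue the matching $\xi$ from $\xi^0$. By Step 3, the exponents stay in a compact subset of $\Theta$. Equation (2) with $q=e^{x_1y}$ keeps $\sum_je^{c_j}$ bounded away from $0$ and $\infty$. Any limit of $p_\xi$ is thus a positive combination of at most $m$ exponentials satisfying (2). By Lemma 3 it has exactly $m$ distinct terms. So $\xi$ stays in a compact subset of $\Xi$, and the continuation reaches the end of the segment.

There $\xi=\xi^1$, by Step 1. Step 3 now shows that the maximum-norm distance between $\theta^0$ and $\theta^1$ is strictly smaller than itself. This contradiction proves uniqueness.

*Step 5: the index.* Suppose $EY^2<\infty$. At the maximizer, define $\chi_j$ and $T$ as above, with $x=\theta$ and integrals over the whole sample space. The boundary terms at infinity in Step 3 vanish. Inequality (11) remains strict in the normal case because $\lambda<1$. It remains strict in the exponential case because $\chi_j(0)<0$ and $\rho(0)>1$; the latter follows from Lemma 1, since (3) holds for all $y>-1$. By (6), a null direction $q$ of $Q$ satisfies $\dot\theta=T\dot\theta$. Then (11) gives $\dot\theta=0$, and (6) gives $q=0$. □

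The remaining results use the familiar passage from widely spread mixtures to quantizers [see Banerjee et al. (2005)]. Define

$$D(x,a)=\tfrac12(x-a)^2\quad\text{(normal)},\qquad D(x,a)=x\log(x/a)-x+a\quad\text{(Poisson)}.$$

An *optimal quantizer* of a random variable $X$ is a minimizer $a=(a_1,\dots,a_m)$ of $R(a)=E\min_jD(X,a_j)$. Its $j$th *cell* is the interval on which $D(\cdot,a_j)$ is the smallest of the $m$ terms.

**Lemma 5.** *In Example 1 or 3, consider a sequence of true distributions indexed by $s\to\infty$, such that $Y/s$ has bounded fourth moments and converges in law to $X$. Assume that $X$ has infinite support, is positive in the Poisson case, and has no atom at a cell boundary of any optimal quantizer.*

*Take any best approximations, with ordered component means $sa_j^{(s)}$ and weights $w_j^{(s)}$. Along a subsequence, $a^{(s)}$ converges to an optimal quantizer $a$ with distinct coordinates, and $w_j^{(s)}$ converges to the probability $P_j>0$ of its $j$th cell. Each $a_j$ is the conditional mean of $X$ on that cell.*

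**Proof.** Let $h(y)=\sup_\theta p(y,\theta)$. Put $S=s^2$ in the normal case and $S=s$ in the Poisson case. The component with mean $sa$ has density $h(y)\exp\{-SD(y/s,a)\}$. With $e_j^{(s)}=-S^{-1}\log w_j^{(s)}\ge0$, we have

$$\Big|S^{-1}\log\frac{h(y)}{p_F(y)}-\min_j\{D(y/s,a_j^{(s)})+e_j^{(s)}\}\Big|\le\frac{\log m}{S}.$$

Pass to a subsequence on which $a_j^{(s)}\to a_j$ and $e_j^{(s)}\to e_j$, allowing boundary and infinite limits. Compare $F$ with an equally weighted mixture at arbitrary fixed rescaled means. Fatou's lemma and uniform integrability give

$$E\min_j\{D(X,a_j)+e_j\}\le\inf R,$$

where a boundary value of $a_j$ contributes an infinite term. In particular $R(a)=\inf R$.

Since $X$ has infinite support, a redundant point can always be replaced by one that lowers $R$. So the $a_j$ are distinct interior points, and each is strictly the nearest with positive probability. It follows that every $e_j$ is zero. Hence $r_j(sx)$ tends to the indicator of the $j$th cell, locally uniformly away from the boundaries. The stationarity equation $w_j^{(s)}=Er_j(Y)$ gives the limit of the weights. Finally, the expected value of $D(X,\cdot)$ on a cell is minimized at the conditional mean. □

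**Theorem 4.** *There is an absolute constant $\alpha_0>0$ with the following property. In Example 1, let the mean have a gamma distribution with shape $\alpha<\alpha_0$ and scale $s$. For each $m\ge2$, there are arbitrarily large $s$ for which $\mathcal M_m$ has more than one member. For these $s$, with probability 1, $\hat F_m$ does not converge.*

**Proof.** Let $\alpha\le1/2$, and suppose that the best approximation $F_s$ is unique for all $s\ge s_0$.

Then $F_s$ is continuous in $s$. Indeed, let $s_i\to s$ and let $F_{s_i}$ converge vaguely to $F$. The negative binomial probabilities at $s_i$ are eventually bounded by a constant times those at $s+1$, and $\log p_{F_{s_i}}\le\log h$. Fatou's lemma shows that $F$ maximizes $L$ at scale $s$, so $F=F_s$.

Lemma 5 applies with $X$ having density $f(x)=x^{\alpha-1}e^{-x}/\Gamma(\alpha)$. The real point at which $r_1=r_2$ is

$$y(s)=\frac{s(a_2^{(s)}-a_1^{(s)})+\log(w_1^{(s)}/w_2^{(s)})}{\log(a_2^{(s)}/a_1^{(s)})}.$$

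It is continuous in $s$, and it tends to infinity by Lemma 5. We may therefore choose $s\to\infty$ along which $y(s)$ is an integer and the conclusions of Lemma 5 hold. Then

$$\frac{y(s)}s\to t=\frac{a_2-a_1}{\log(a_2/a_1)},$$

the boundary between the first two cells. Consequently $r_2(y(s))\to1/2$. Stirling's formula gives $sP(Y=y(s))\to f(t)$.

Use (5) with $\ell_2(y)=y-sa_2^{(s)}$ and all other $\ell_j=0$. Since $Q$ is positive semidefinite,

$$E\big[r_2(Y)\{1-r_2(Y)\}(Y-sa_2^{(s)})^2\big]\le w_2^{(s)}sa_2^{(s)}.$$

Keep only the term $Y=y(s)$, divide by $s$, and pass to the limit:

$$\tfrac14f(t)(a_2-t)^2\le P_2a_2.\tag{12}$$

Put $z=a_2/t>1$. By Markov's inequality, at least half the probability of the second cell lies below $2a_2$. Also $f(x)\le f(t)(x/t)^{\alpha-1}$ for $x\ge t$. Thus

$$P_2\le2\int_t^{2a_2}f(x)\,dx\le2tf(t)(2z)^{1/2}\log(2z).$$

Inserting this in (12) gives $(z-1)^2\le8z(2z)^{1/2}\log(2z)$. Hence $z\le z_0$ for an absolute constant $z_0$.

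On the other hand, $a_1=E(X\mid X<t)\le\alpha t$, by comparison with the density proportional to $x^{\alpha-1}$ on $(0,t)$. Therefore

$$z\ge\frac{a_2-a_1}{t}=\log\frac{a_2}{a_1}\ge\log\frac1\alpha .$$

This is a contradiction when $\alpha<\alpha_0=\min(1/2,e^{-z_0})$. The last assertion follows from Theorem 2. □

### 3.4. Mixtures with prescribed numbers of limits and prescribed rates

Theorems 1 and 2 place no bound on the number of best approximations or on their indices. No such bound exists, even when $m=2$ and the true mixture is finite.

**Theorem 5.** *In Example 3, let $m\ge2$ and $N\ge1$, and let $k_1,\dots,k_N$ be positive integers. There is a finitely supported $F^*$, with more than $m$ support points, for which $\mathcal M_m$ has exactly $N$ members, with indices $k_1,\dots,k_N$.*

**Proof.** We construct a quantization problem with the required minimizers and then transfer them to the likelihood.

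*Step 1: the quantization problem.* Choose distinct $t_1,\dots,t_N\in(-1,1)$. Put $M=2\sum_ik_i$ and

$$\psi_0(t)=\delta\prod_i(t-t_i)^{2k_i},$$

with $\delta>0$ small. We consider $\psi=\psi_0+\pi$, where $\pi$ lies in a small closed ball $\mathcal B$ about zero in the polynomials of degree less than $M$.

The function $(1+t^2-\psi(t))^{1/2}$ is strictly convex and exceeds $|t|$ on $[-3,3]$. Let $H_\psi$ equal this function on $[-1,1]$. Outside $[-1,1]$, let $H_\psi$ be the larger of $|t|$ and the tangent line at the nearer endpoint. When $\psi=0$, these tangents meet $|t|$ at $\pm(1+\sqrt2)$. So for small $\psi$, the function $H_\psi$ is convex and equals $|t|$ for $|t|\ge3$.

It follows that $H_\psi(t)=E|X_\psi-t|$, where $X_\psi$ has law $H_\psi''/2$ and mean zero. This law consists of a smooth positive density on $(-1,1)$ and two atoms. The untruncated function $(1+t^2)^{1/2}$ corresponds to a rescaled Student distribution with two degrees of freedom, for which all two-cell splits are known to be equally good.

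For $a_1\le a_2$, write $t=(a_1+a_2)/2$ and $\Delta=a_2-a_1$. A direct calculation gives

$$E\max_{j\le2}\Big(a_jX_\psi-\frac{a_j^2}2\Big)=\frac{H_\psi(t)^2-t^2}{2}-\frac{\{\Delta-2H_\psi(t)\}^2}{8}.\tag{13}$$

The first term on the right is $(1-\psi(t))/2$ on $[-1,1]$. When $\psi=\psi_0$, convexity shows that it is less than $1/2$ outside this interval. Its global maxima are then exactly $t_1,\dots,t_N$.

Let $X$ be the equally weighted mixture of $X_\psi$ and the $m-2$ point masses at $100,200,\dots,100(m-2)$. An optimal quantizer has a point within distance 10 of each of these $m-1$ groups. Otherwise its cost would be at least $50/(m-1)$, whereas one point per group achieves at most $4.5/(m-1)$. Different groups are therefore served by different points. So one point sits at each distant mass, and two serve $X_\psi$.

Minimizing $R$ is equivalent to maximizing

$$G(a)=E\max_j(a_jX-a_j^2/2).$$

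For $\psi=\psi_0$ there are exactly $N$ ordered maximizers. Near each of them, with $t$ fixed, $G$ is a strictly concave quadratic in $(\Delta,a_3,\dots,a_m)$. Its maximum over these variables is $C_0-C_1\psi(t)$, with constants $C_0$ and $C_1>0$ that do not depend on $\psi$.

*Step 2: smooth approximation by the likelihood.* Let $F^*$ be the law of $X/\varepsilon$, and let $F$ have means $a_j/\varepsilon$ and weights $w_j$. Restrict $(a,w)$ to small neighborhoods of the $N$ optimal quantizers and their cell probabilities. We claim that

$$\varepsilon^2L(F)=A_\varepsilon(a)+\varepsilon^2B_\varepsilon(a,w),\qquad A_\varepsilon\to G,\qquad B_\varepsilon\to\sum_jP_j(a)\log w_j,\tag{14}$$

as $\varepsilon\to0$. Here $P_j(a)$ is the probability of the $j$th cell, and the convergence holds with all derivatives up to order $M+3$, uniformly for $\pi\in\mathcal B$.

To prove this, write $x=\varepsilon y$ and

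$$e_j=w_j\exp\{(a_jx-a_j^2/2)/\varepsilon^2\},\qquad o_j=e_{j+1}/e_j .$$

Then $\log o_j=u_j+\Delta_j(x-b_j)/\varepsilon^2$, where $u_j=\log(w_{j+1}/w_j)$, $\Delta_j=a_{j+1}-a_j$ and $b_j=(a_j+a_{j+1})/2$. The ratio

$$\frac{\sum_je_j}{e_1\prod_{j<m}(1+o_j)}$$

is the probability that independent Bernoulli variables with odds $o_j$ form a nonincreasing sequence. Its difference from 1 is a finite sum of products of Bernoulli probabilities, each containing a factor $o_{j+1}/\{(1+o_j)(1+o_{j+1})\}$. Because the $b_j$ are separated, this factor is $O(e^{-c/\varepsilon^2})$ uniformly in $x$. Differentiation in $(a,w)$ introduces only polynomial factors in $|x|$ and $1/\varepsilon$. Thus we may replace $\log\sum_je_j$ by $\log e_1+\sum_j\log(1+o_j)$, with an exponentially small error in the expectation and its derivatives.

Let $Z$ be standard normal and $Z'$ standard logistic, independent of each other and of $X$. Recall that $\log(1+e^z)=E(z+Z')^+$. Define

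$$\Psi(b)=E(X-b)^+,\qquad \Psi_\varepsilon(b,\Delta)=E\Psi(b-\varepsilon Z-\varepsilon^2Z'/\Delta).$$

Up to the error just described,

$$\varepsilon^2L(F)=a_1EX-\frac{a_1^2}2+\varepsilon^2\log w_1+\sum_{j<m}\Delta_j\Psi_\varepsilon\Big(b_j-\frac{\varepsilon^2u_j}{\Delta_j},\Delta_j\Big).\tag{15}$$

The function $\Psi$ is Lipschitz, and it is smooth near each $b_j$. Its normal smoothing converges to it there with all derivatives, and the derivatives of the smoothing are globally bounded by powers of $1/\varepsilon$. Since $\varepsilon^2Z'$ has exponentially small tails, $\Psi_\varepsilon(b,\Delta)\to\Psi(b)$ with all derivatives near each $(b_j,\Delta_j)$. These bounds are uniform in $\pi$.

Take $A_\varepsilon=a_1EX-a_1^2/2+\sum_j\Delta_j\Psi_\varepsilon(b_j,\Delta_j)$, which converges to $G$. By Taylor's formula with integral remainder in (15),

$$B_\varepsilon\to\log w_1-\sum_{j<m}u_j\Psi'(b_j)=\sum_jP_j(a)\log w_j .$$

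This proves (14).

To make $F^*$ finitely supported, round $X$ at random to the two adjacent points of a fine grid, with probabilities linear in its position. The resulting law depends continuously on $\pi$. For each $\varepsilon$, uniform continuity allows a mesh smaller than $\varepsilon$ that changes $\varepsilon^2L$ and its derivatives up to order $M+3$ by at most $\varepsilon^3$ on our neighborhoods, for all $\pi\in\mathcal B$. Then (14) still holds. From now on $F^*$ is the law of the rounded variable divided by $\varepsilon$. It has more than $m$ support points when $\varepsilon$ is small.

*Step 3: reduction to one variable.* Choose the neighborhoods so that $\psi_0^{(2k_i)}>0$ on the closure of the corresponding interval of values of $t$. If $\mathcal B$ and $\varepsilon$ are small enough, all best approximations lie in these neighborhoods. Otherwise Lemma 5 would fail along a sequence with $\pi\to0$ and $\varepsilon\to0$.

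The limit of $B_\varepsilon$ is strictly concave in $w$, with a nondegenerate maximum at $w=P(a)$. Maximize (14) first over $w$ and then over $(\Delta,a_3,\dots,a_m)$. By the implicit function theorem, both maximizations have unique nondegenerate local solutions. The resulting function of $t$ has the form $C_0-C_1\tilde\psi(t)$, where $\tilde\psi$ and its derivatives depend continuously on $\pi$, and

$$\tilde\psi-\psi\to0\quad\text{with all derivatives up to order }M,\tag{16}$$

uniformly near the $t_i$ and for $\pi\in\mathcal B$.

*Step 4: exact correction.* For a function $g$ defined near the $t_i$, let $\mathcal Hg$ be the polynomial of degree less than $M$ that agrees with $g$ through derivative order $2k_i-1$ at each $t_i$. Thus $\mathcal H\psi=\pi$. By (16), for small $\varepsilon$ the continuous map

$$\pi\mapsto\mathcal H(\psi-\tilde\psi)$$

sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, at which $\mathcal H\tilde\psi=0$.

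For this choice, $\tilde\psi$ and its first $2k_i-1$ derivatives vanish at $t_i$. Its derivative of order $2k_i$ is positive throughout the corresponding interval, provided $\mathcal B$ and $\varepsilon$ were taken small enough. Hence $\tilde\psi$ lies between positive multiples of $(t-t_i)^{2k_i}$ there. Each of the $N$ neighborhoods therefore contains exactly one maximizer, and their values of $L$ are equal. The eliminated variables are nondegenerate, so the $i$th maximizer has index $k_i$. □

Taking $N=1$ shows that the uniqueness hypothesis in Leroux's theorem guarantees no particular polynomial rate. For every $k$ there is a fixed finite normal mixture whose two-component estimator converges at the exact rate $n^{-1/(4k-2)}$. For $k\ge2$ this is slower than the rate $n^{-1/4}$ that Chen (1995) associated with overfitting. The same exponents occur in the local minimax rates of Heinrich and Kahn (2018), where they come from support points that merge as $n$ grows. Here the true distribution is fixed and the fitted support points stay apart.

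Several questions remain open. Theorem 5 has been proved only for the normal family. The proof of Theorem 4 gives a very small $\alpha_0$, and we do not know the largest shape at which ties occur. Finally, we do not know whether the normal case of Theorem 3 extends to every log-concave mixing density, as the corresponding theorem for quantizers does.

## References

Banerjee, A., Merugu, S., Dhillon, I. S. and Ghosh, J. (2005). Clustering with Bregman divergences. *J. Mach. Learn. Res.* **6** 1705–1749.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* **23** 221–233.

Chen, J. (2017). Consistency of the MLE under mixture models. *Statist. Sci.* **32** 47–63.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M. J. and Jordan, M. I. (2018). Theoretical guarantees for EM under misspecified Gaussian mixture models. In *Advances in Neural Information Processing Systems* **31**.

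Eltzner, B. and Huckemann, S. F. (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. *Ann. Statist.* **47** 3360–3381.

Fleischer, P. E. (1964). Sufficient conditions for achieving minimum distortion in a quantizer. *IEEE Int. Conv. Rec.*, Part 1, 104–111.

Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* **59** 1115–1128.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844–2870.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience, New York.

Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā Ser. A* **62** 49–66.

Kieffer, J. C. (1983). Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. *IEEE Trans. Inform. Theory* **29** 42–47.

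Leroux, B. G. (1992). Consistent estimation of a mixing distribution. *Ann. Statist.* **20** 1350–1360.

Lindsay, B. G. and Roeder, K. (1992). Residual diagnostics for mixture models. *J. Amer. Statist. Assoc.* **87** 785–794.

Lindsay, B. G. and Roeder, K. (1993). Uniqueness of estimation and identifiability in mixture models. *Canad. J. Statist.* **21** 139–147.

Ma, Y., Wu, Y. and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Serinko, R. J. and Babu, G. J. (1992). Weak limit theorems for univariate $k$-mean clustering under a nonregular condition. *J. Multivariate Anal.* **41** 273–296.

Shaked, M. (1980). On mixtures from exponential families. *J. Roy. Statist. Soc. Ser. B* **42** 192–198.

Trushkin, A. V. (1982). Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions. *IEEE Trans. Inform. Theory* **28** 187–198.

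Vuong, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. *Econometrica* **57** 307–333.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* **50** 1–25.
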